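\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathsf{Regret}}

\begin{document}
\title{Linear estimation with batched queries:\\ the price of waiting for feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to estimate a linear functional of an unknown function in a convex class from $n$ point queries, answered exactly or with Gaussian noise. Comparisons between fully sequential and non-adaptive designs have a long history, but they do not determine the cost of collecting data in many batches. We show that the worst-case cost of batches of size $b$ is a factor $\sqrt b$ in the error, up to logarithms. For every convex class of dimension $d$, any sequential estimator can be converted into one that uses at most $2\lceil n/b\rceil$ batches in expectation and loses a factor $O(\sqrt{b\log (2+d)})$. Under noise, $d$ can be replaced by a signal-to-noise ratio. The conversion is valid for any online forecaster of the answers, and the forecaster's regret controls the number of extra batches. We give a lower bound of order $\sqrt{b/\log b}$ in dimension $O(n^3)$, and we show that the exponent of $\log d$ cannot be lowered. For vector-valued targets in $\ell_q$ with $q\ge2$, the sharp exponent of $b$ is $1-1/q$.
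\end{abstract}

\section{Introduction}

Many learning tasks ask for a linear summary of a function that is expensive to evaluate. In model evaluation the summary is an average loss over a pool of inputs. In active regression it is a vector of predictions or coefficients. Two considerations pull the design of such an experiment in opposite directions:
\begin{itemize}
\item \textbf{Feedback improves accuracy}: choosing each query in view of the earlier answers can reduce the minimax error by a power of the sample size, even when the function class is convex \cite{H1,H3};
\item \textbf{Feedback takes time}: annotators, laboratories and simulators serve queries in parallel, so one would like to submit them in large batches.
\end{itemize}

Existing theory for general convex classes concerns the two ends of this trade-off. Heinrich \cite{H2} asked how large the gap between sequential and non-adaptive randomized estimators can be. Krieg, Novak and Ullrich \cite{KNU1} bounded it when every linear measurement is allowed, and they singled out point queries as an open direction. Such bounds do not improve when the learner has ten batches, or $\sqrt n$ batches, in place of one. We address the whole trade-off: \emph{with essentially the same query budget, how much accuracy can be lost by asking $b$ queries at a time?}

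\subsection{Main contributions}
\begin{itemize}
\item We give a black-box conversion of sequential estimators into batched ones (Theorem \ref{thm:main}). It applies to every compact convex class on a finite pool and to every linear target. For scalar and Euclidean targets it loses a factor $O(\sqrt{b\Lambda})$, where $\Lambda$ is logarithmic in the smaller of the dimension and the signal-to-noise ratio. The factor does not depend on $n$.
\item We show that the exponent of $b$ is sharp for all batch sizes from a constant up to $n$ (Theorem \ref{thm:flow}). For exact queries on pools of polynomial size, the largest gain of a sequential design over a design with order $r$ batches is therefore $\sqrt{n/r}$, up to logarithms.
\item We show that the exponent of $\Lambda$ is also sharp (Theorem \ref{thm:precision}). In exponentially large dimension, even batches of constant size can cost a factor of order $\sqrt{n/\log n}$.
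\end{itemize}

\subsection{Related works}

\paragraph{Adaptivity for linear problems}
On symmetric convex classes, adaptivity improves deterministic methods by at most a factor of two \cite{GM}. Novak \cite{N} asked whether a constant bound also holds for randomized methods. Heinrich \cite{H1} showed that it does not. Up to logarithms, he then obtained gaps of $n^{1/2}$ for vector-valued targets \cite{H2} and $n^{1/4}$ for scalar targets \cite{H3}. For arbitrary linear measurements, separations appear in \cite{KNW,KW} and general upper bounds in \cite{KNU1,KNU2}. The bounds of \cite{KNU1} also cover recovery in the uniform norm from point queries. All of these results compare a sequential design with a single batch. We know of no earlier upper bound for general convex classes that improves with the number of batches.

\paragraph{Learning in few rounds}
Round trade-offs are known for particular models, including bandits \cite{PRCS,RYZ} and sparse recovery \cite{IPW,KP}, and there is a round hierarchy in property testing \cite{CG}. Our lower bounds are variants of pointer chasing \cite{NW}. The added difficulty is that the sequential estimator must succeed on every convex combination of the hard inputs. Our second construction also uses an idea of Indyk, Price and Woodruff \cite{IPW}: isolating a coordinate increases the number of bits that the next measurement can reveal.

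\paragraph{Compression and speculative sampling}
Placing one input among many independent ones, and then compressing an interaction that reveals little about it, is the direct-sum method of communication complexity \cite{CSWY,BBCR}. Guessing a continuation and checking it in parallel underlies speculative decoding \cite{LKM} and parallel sampling \cite{AGR}. The acceptance rule in our algorithm is the block verification rule of Sun et al.\ \cite{Sun}. We use convexity to superpose the inputs within a single instance, which makes these tools applicable to estimation.

\section{Problem formulation}\label{sec:form}

Let $\X$ be a finite pool, and let $\F\subset\R^\X$ be a compact convex set of affine dimension $d\ge1$. The target is $Tf$, where $f\in\F$ is unknown and $T$ is a linear map from $\R^\X$ to a finite-dimensional normed space $G$. The learner knows $\F$, $T$ and a noise level $\sigma\ge0$. An estimator with \emph{batch size} $b$ draws a random seed and repeats the following steps:
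\begin{enumerate}[label=(\roman*)]
\item it selects at most $b$ points of $\X$, using the seed and the answers to earlier batches;
\item for each selected point $x$, it receives $f(x)+\sigma\xi$ with a fresh standard normal $\xi$;
\item it either continues, or stops and outputs $\hat\tau\in G$.
\end{enumerate}
All rules are Borel measurable. We write $R$ for the number of batches and call $\sup_{f\in\F}\E_f\|\hat\tau-Tf\|$ the \emph{risk}. Let $\M(b,r)$ be the infimum of the risk over estimators with batch size $b$ and $\sup_f\E_fR\le r$. A \emph{sequential} estimator asks exactly $n$ queries, one at a time. The infimum of its risk is denoted by $\M_n^{\rm seq}$.

The formulation includes the following tasks.
\begin{itemize}
\item \textbf{Estimation of averages}: $Tf=\sum_xg(x)f(x)$ for known weights $g$. When $x$ is a context--action pair, this covers policy values and average treatment effects on a given pool of contexts.
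\item \textbf{Active regression and sensing}: $Tf$ is $f$ itself or a linear projection of it. Any finite family of linear measurements of a vector can serve as the pool.
\end{itemize}

Our bounds involve two further parameters. The first is
\[
\Lambda:=\log\big(2+\min\{d,\,B/\sigma\}\big),\qquad B:=\max_{f,f'\in\F}\|f-f'\|_\infty,
\]
with $B/0=\infty$. The second is the cotype of the norm. We fix $q\in[2,\infty]$ and $C_q$ such that
\begin{equation}\label{eq:cotype}
\Big(\sum_j\|u_j\|^q\Big)^{1/q}\le C_q\,\E\Big\|\sum_j\epsilon_ju_j\Big\|
\end{equation}
for all finite sequences in $G$, where the $\epsilon_j$ are independent uniform signs. Every norm satisfies \eqref{eq:cotype} with $q=\infty$ and $C_q=1$. By the inequalities of Khintchine and Jensen, $\ell_q$ satisfies it with $C_q=\sqrt3$. Scalar and Euclidean targets have $q=2$.

Throughout, $1\le b\le n$ and $r_0:=\lceil n/b\rceil$. The constants $c,C>0$ are universal, while $c_K,C_K$ depend only on a parameter $K$. Mutual information is denoted by $I$.

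\section{A class of batched estimators and its guarantees}\label{sec:upper}

Fix a sequential estimator with risk at most $\delta>0$. Denote its seed by $\omega$ and its $k$-th query by $X_k=X_k(\omega,Y_{<k})$, where $Y_{<k}$ lists the earlier answers. We first construct a batched estimator for a given prior $\mu$ on $\F$. A minimax argument then removes the prior.

\subsection{How can we make a design less dependent on its answers?}

We run the design on an average of many functions, only one of which is of interest. By John's theorem, there is an ellipsoid $\mathcal E$ with center $f_0$ such that $\mathcal E\subseteq\F\subseteq f_0+d(\mathcal E-f_0)$. Draw, independently, functions $f_1,\dots,f_m\sim\mu$, a uniform point $Z\in\mathcal E$, and standard normals $\xi_{jk}$ for $0\le j\le m$ and $1\le k\le n$. The \emph{ideal experiment} answers the query $X_k$ by
\begin{equation}\label{eq:ideal}
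Y_k:=\frac1{2m}\sum_{j=1}^mV_{jk}+\frac{Z(X_k)}2+\sigma\sqrt{1-\frac1{4m}}\;\xi_{0k},
\qquad V_{jk}:=f_j(X_k)+\sigma\xi_{jk}.
\end{equation}
This is an ordinary run, with noise level $\sigma$, on the input $(\bar f+Z)/2\in\F$, where $\bar f=m^{-1}\sum_jf_j$.

Write $V_k:=V_{1k}$. For a fixed list $x$ of queries, let $\pi(\cdot\mid x,v)$ be the posterior law of $f\sim\mu$ given answers $v$ at $x$. The queries in \eqref{eq:ideal} are selected for the average, yet they remain informative about each summand.

\begin{prop}\label{prop:accuracy}
In the ideal experiment, a draw $f_1'\sim\pi(\cdot\mid X_{\le n},V_{\le n})$ satisfies
\[
\E\|Tf_1'-Tf_1\|\le4C_q\,m^{1-1/q}\,\delta .
\]
\end{prop}

\subsection{The class of draft-and-verify estimators}

We now let the unknown function play the role of $f_1$ and simulate the ideal experiment in batches. Let $\Hist_k:=(\omega,V_1,Y_1,\dots,V_k,Y_k)$, and let $P_k(\cdot\mid\Hist_{k-1},V_k)$ be a regular conditional law of $Y_k$ in that experiment. These kernels are known to the learner.

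A \emph{forecaster} is any sequence of probability kernels $Q_k(\cdot\mid\omega,Y_{<k})$. It does not use the observations $V_k$, so it can draft $b$ steps before any of their queries is answered. We write $p_k$ and $q_k$ for the densities of $P_k$ and $Q_k$ with respect to $\nu_k:=P_k+Q_k$. Algorithm \ref{alg:main} drafts a block, asks its queries together, and corrects the draft by the rule of \cite{Sun}.

\begin{algorithm}[ht]
\caption{Draft-and-verify estimator.}\label{alg:main}
\begin{algorithmic}[1]
\Require a prior $\mu$, an integer $m$, a batch size $b$, and a forecaster $Q$.
\State Draw $\omega$ and set $t=0$.
\While{$t<n$}
\State Put $e=\min\{t+b,n\}$. For $k=t+1,\dots,e$, compute $X_k(\omega,Y_{<k})$ and draw $Y_k\sim Q_k$.
\State Query $X_{t+1},\dots,X_e$ in one batch, and call the answers $V_{t+1},\dots,V_e$.
\State Put $w_t=1$. For $k=t+1,\dots,e$, put
\[
w_k=\min\Big\{1,\ w_{k-1}\frac{p_k(Y_k)}{q_k(Y_k)}\Big\},\qquad \rho_k=\int(w_{k-1}p_k-q_k)_+\,d\nu_k .
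\]
\State With probability $w_e$, keep the whole block, set $t=e$, and skip the next two steps.
\State Scan $k=e,e-1,\dots,t+1$, stopping at $k$ with probability $\rho_k/(1-w_{k-1}+\rho_k)$, where $0/0:=1$.
\State Keep $(\Hist_{k-1},V_k)$, redraw $Y_k$ from the density $(w_{k-1}p_k-q_k)_+/\rho_k$, and set $t=k$.
\EndWhile
\State \Return $Tf'$, where $f'\sim\pi(\cdot\mid X_{\le n},V_{\le n})$ uses only the retained data.
\end{algorithmic}
\end{algorithm}

\subsection{Reduction to online prediction}

We measure a forecaster by its expected regret under logarithmic loss against the kernels $P_k$:
\[
\Reg(Q):=\sum_{k=1}^n\E\,\mathsf{KL}(P_k\,\|\,Q_k),
\]
where the expectation refers to the ideal experiment. A poor forecaster slows the algorithm down but does not change the law of its output.

\begin{prop}[Oracle inequality for the number of batches]\label{prop:batches}
Run Algorithm \ref{alg:main} on $f\sim\mu$ with any forecaster. Then $(f,\Hist_n)$ has the law of $(f_1,\Hist_n)$ in the ideal experiment. Moreover, $R\le n$, and for every $\theta\in(0,1/2]$,
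\[
\E(R-r_0)_+\le2\theta r_0+\frac4{\theta^2}\,\Reg(Q).
\]
\end{prop}

The $m$ summands in \eqref{eq:ideal} share the information carried by $n$ answers. This yields a forecaster with small regret.

\begin{prop}\label{prop:regret}
Let $Q_k$ be the conditional law of $Y_k$ given $(\omega,Y_{<k})$ in the ideal experiment. Then $\Reg(Q)\le3n\Lambda/m$.
\end{prop}

\subsection{Worst-case guarantees and their consequences}

Taking $m$ of order $b\Lambda$ makes the regret comparable to the number of batches. This leads to the main result, which is proved, together with the three propositions, in Appendix \ref{app:upper}.

\begin{thm}[The price of batching]\label{thm:main}
Suppose that a sequential estimator with $n$ queries has risk at most $\delta>0$. For every $b\le n$ and $\eta\in(0,1]$, there is an estimator with batch size $b$ such that, for all $f\in\F$,
\[
\E_f(R-r_0)_+\le\eta r_0
\qquad\text{and}\qquad
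\E_f\|\hat\tau-Tf\|\le C\,C_q\Big(\frac{b\Lambda}{\eta^3}\Big)^{1-1/q}\delta .
\]
\end{thm}

When $b$ divides $n$, the expected number of queries is at most $(1+\eta)n$. Setting $\eta=1$ gives the following bounds.

\begin{cor}\label{cor:main}
For scalar and Euclidean targets, $\M(b,2r_0)\le C\sqrt{b\Lambda}\,\M_n^{\rm seq}$. The same inequality holds with the factor $C(b\Lambda)^{1-1/q}$ for targets in $\ell_q$, and with the factor $Cb\Lambda$ for an arbitrary norm.
\end{cor}

A hard limit on the number of batches can also be imposed. Given $\beta\in(0,1)$, take $\eta=\beta/2$ and abort after $2r_0$ batches. By Markov's inequality, with probability at least $1-\beta$ the estimator finishes and its error is at most $CC_q\beta^{-4}(b\Lambda)^{1-1/q}\delta$.

\section{Lower bounds: batch size and dimension}\label{sec:lower}

Both lower bounds allow the batched estimator $K$ times the nominal number of batches. The first class consists of the occupancy measures of a deterministic control problem with two actions.

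\begin{thm}\label{thm:flow}
Let $K\ge1$ be an integer and let $C_K\le b\le n$. There is a compact convex class $\F\subseteq[0,1]^\X$ with $|\X|\le512Kn^3$ such that the following hold for every $0\le\sigma\le(512Kn^4)^{-1}$.
\begin{enumerate}[label=(\roman*)]
\item For some scalar target, $\M(b,Kr_0)\ge1/4$ and $\M_n^{\rm seq}\le C\sqrt{K\log(b)/b}$.
\item For each $q\in[2,\infty]$ and some target in $\ell_q$, $\M(b,Kr_0)\ge1/8$ and $\M_n^{\rm seq}\le C\big(K\log^2(b)/b\big)^{1-1/q}$.
\end{enumerate}
\end{thm}

Take $K=2$ and combine this with Corollary \ref{cor:main}. For $C\le b\le n$,
\[
c\sqrt{\frac b{\log b}}\ \le\ \sup\frac{\M(b,2\lceil n/b\rceil)}{\M_n^{\rm seq}}\ \le\ C\sqrt{b\log n},
\]
where the supremum runs over scalar problems with $\M_n^{\rm seq}>0$ on pools of at most $1024n^3$ points. The next result shows that some restriction on the dimension is necessary here.

\begin{thm}\label{thm:precision}
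Let $K\ge1$ be an integer, $b=256K$, $\sigma=0$ and $n\ge C_K$. There is a scalar problem with $\Lambda\le C_Kn\log n$ for which
\[
\M(b,Kr_0)\ge\frac14\qquad\text{and}\qquad\M_n^{\rm seq}\le C_K\sqrt{\frac{\log n}n}.
\]
\end{thm}

The proofs are in Appendix \ref{app:lower}. The two theorems show that neither exponent in $\sqrt{b\Lambda}$ can be reduced. They do not determine the exact logarithmic factors, or the joint dependence when $b$ and $\Lambda$ are both large. They use non-symmetric classes and small noise, so better bounds may hold under symmetry or at a constant noise level. Our results concern queries and batches, and we make no claim of computational efficiency.

\appendix

\section{Two elementary facts about sequential designs}

The first fact is the classical likelihood principle.

\begin{lemma}\label{lem:likelihood}
Let $f\sim\mu$, standard normals $\xi_1,\dots,\xi_k$, and a seed $W$ be independent. Suppose that each $X_i$ is a Borel function of $(W,V_{<i})$, where $V_i=f(X_i)+\sigma\xi_i$. Then the conditional law of $f$ given $(W,V_{\le k})$ is $\pi(\cdot\mid X_{\le k},V_{\le k})$.
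\end{lemma}

\begin{proof}
For $x\in\X^k$, let $V^x=(f(x_i)+\sigma\xi_i)_{i\le k}$. The seed is independent of $(f,V^x)$, so the law of $f$ given $(W,V^x)$ is $\pi(\cdot\mid x,V^x)$. The event $\{X_{\le k}=x\}$ is determined by $(W,V^x)$, and $V_{\le k}=V^x$ on this event. Summing over the finitely many $x$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:info}
Let $\bar f$ be any random element of $\F$, and let $Z$ be independent of it and uniform on $\mathcal E$. The answers $Y=Y_{\le n}$ of a sequential estimator run on $(\bar f+Z)/2$ satisfy $I(\bar f;Y\mid\omega)\le2n\Lambda$.
\end{lemma}

\begin{proof}
Suppose first that $\sigma>0$. Given the past, $Y_k$ has variance at most $B^2+\sigma^2$. The chain rule and the maximum-entropy property of the normal law give
\[
I(\bar f;Y\mid\omega)\le\sum_kI(\bar f,Z;Y_k\mid\omega,Y_{<k})\le\frac n2\log(1+B^2/\sigma^2)\le n\log(1+B/\sigma).
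\]

It remains to prove the bound $2n\log(d+1)$ for every $\sigma\ge0$. The noise is independent of $(\bar f,\omega)$, so conditioning on it can only increase the information. We therefore fix both $\omega$ and the noise. Identify the affine hull of $\F$ with $\R^d$ so that $\mathcal E$ is the unit ball. Each answer is then an affine function of $U=\bar f+Z$, and $\|U\|_2\le d+1$.

Orthonormalize the gradients of these affine functions in order, skipping any that lie in the span of earlier ones. Append further vectors if necessary to obtain $n'=\min\{n,d\}$ orthonormal vectors $e_1,\dots,e_{n'}$. Put $S_i=\langle e_i,U\rangle$. Then $e_i$ is a Borel function of $S_{<i}$, and $Y$ is a function of $S=S_{\le n'}$.

The points compatible with a value of $S_{<i}$ form an affine subspace. On it, $e_i$ is a constant unit vector parallel to the subspace. By repeated use of Fubini's theorem, the density of $S$ given $\bar f$ is therefore the volume of a $(d-n')$-dimensional slice of $\bar f+\mathcal E$, divided by the volume of $\mathcal E$. If $\kappa_j$ denotes the volume of the unit ball of $\R^j$, then
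\[
\frac{\kappa_j}{\kappa_{j-1}}=\int_{-1}^1(1-t^2)^{(j-1)/2}\,dt\ge2\int_0^1(1-t)^{j-1}\,dt=\frac2j .
\]
Hence this density is at most $\kappa_{d-n'}/\kappa_d\le(d/2)^{n'}$. Mutual information is at most the average divergence from any fixed law. Taking the uniform law on $[-d-1,d+1]^{n'}$ gives $I(\bar f;S)\le n'\log(d(d+1))\le2n\log(d+1)$.
\end{proof}

\section{Proofs for Section \ref{sec:upper}}\label{app:upper}

We write $\Theta_j:=(f_j,\xi_{j1},\dots,\xi_{jn})$ for $1\le j\le m$, and $W_j:=(\omega,Z,(\xi_{0k})_k,(\Theta_i)_{i\ne j})$. From the viewpoint of $f_j$, the ideal experiment is a sequential design with seed $W_j$ and answers $(V_{jk})_k$. Lemma \ref{lem:likelihood} therefore applies to each summand.

\subsection{Proof of Proposition \ref{prop:accuracy}}

Let $\mathcal D$ be the $\sigma$-field generated by $\omega$, $Z$, $(\xi_{0k})_k$ and all the $V_{jk}$. It determines the queries and the output $\hat\tau$ of the sequential estimator. The pair $(W_j,(V_{jk})_k)$ determines $\mathcal D$ and all $f_i$ with $i\neq j$. By Lemma \ref{lem:likelihood}, the law of $f_j$ given this pair is $\pi(\cdot\mid X_{\le n},(V_{jk})_k)$, which is $\mathcal D$-measurable. Hence $f_1,\dots,f_m$ are independent given $\mathcal D$, with these posterior laws.

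Let $(f_j')_j$ be a conditionally independent copy of $(f_j)_j$, and put $D_j=T(f_j-f_j')$. The output $\hat\tau$ has expected distance at most $\delta$ from $T(\bar f+Z)/2$, and the same is true with the copies in place of the originals. The triangle inequality gives $\E\|\sum_jD_j\|\le4m\delta$.

Given $\mathcal D$, the $D_j$ are independent and symmetric, so multiplying them by independent signs preserves their joint law. By exchangeability, H\"older's inequality and \eqref{eq:cotype},
\[
m\,\E\|D_1\|=\E\sum_j\|D_j\|\le m^{1-1/q}C_q\,\E\Big\|\sum_j\epsilon_jD_j\Big\|\le4C_q\,m^{2-1/q}\,\delta .
\]
Dividing by $m$ completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:batches}}

The variable $Y_k$ is a function of $(W_1,V_{\le k})$. By Lemma \ref{lem:likelihood}, it is independent of $f_1$ given $(\Hist_{k-1},V_k)$. Thus the ideal law of $(f_1,\Hist_n)$ is generated by drawing $f\sim\mu$ and $\omega$, and then alternately drawing
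\[
V_k\sim\mathcal N(f(X_k),\sigma^2),\qquad Y_k\sim P_k .
\]
Given $f$ and a starting history $\Hist_t$, call the law of this continuation $\mathbf P$. Let $\mathbf Q$ be the law obtained by using $Q_k$ in place of $P_k$. Since $Q_k$ ignores the observations, a drafted block together with its answers has law $\mathbf Q$.

\paragraph{The law of one retained block.}
We claim that, given $f$ and the drafted $\Hist_k$, the draft is kept unchanged through step $k$ with probability $w_k$. This holds for $k=e$ by construction. Suppose that it holds for $k$. Given $(f,\Hist_{k-1},V_k)$, the draft is then kept through step $k$ with probability
\[
\int\min\{q_k,w_{k-1}p_k\}\,d\nu_k=w_{k-1}-\rho_k .
\]
The scan therefore reaches $k$ with probability $1-w_{k-1}+\rho_k$, and it stops there with overall probability $\rho_k$. Adding the two cases proves the claim for $k-1$. When the scan stops at $k$, we say that the batch is \emph{interrupted} at $k$.

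Put $L_t=1$, $L_k=\prod_{i=t+1}^kp_i(Y_i)/q_i(Y_i)$ and $L_k^*=\max_{t\le i\le k}L_i$. By induction, $w_k=L_k/L_k^*$ holds $\mathbf Q$-almost surely. With the convention $1/\infty=0$, an uninterrupted block has the sub-probability law
\[
w_e\,d\mathbf Q=\frac1{L_e^*}\,d\mathbf P .
\]
A block interrupted at $k$, including its redrawn last answer, has the sub-probability law
\[
(w_{k-1}p_k-q_k)_+\,d\nu_k\;d\mathbf Q(\Hist_{k-1},V_k)
=\Big(\frac1{L_{k-1}^*}-\frac1{L_k}\Big)_+d\mathbf P
=\Big(\frac1{L_{k-1}^*}-\frac1{L_k^*}\Big)\,d\mathbf P .
\]
The same laws arise from the following procedure. Draw an independent uniform $U\in(0,1)$, follow $\mathbf P$, and interrupt at the first $k\le e$ with $1/L_k<U$. If there is no such $k$, stop at $e$.

Each retained block is thus an ideal continuation, cut at a randomized stopping time. By induction over the batches, the complete retained path has the ideal law jointly with $f$, and its cut points are produced by independent uniforms $U_1,U_2,\dots$. Every batch advances at least one step, so $R\le n$.

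\paragraph{The number of interruptions.}
We may assume that $\Reg(Q)<\infty$. The log-likelihood ratios along the ideal path are then integrable, and their sum has mean $\Reg(Q)$. Let $L^{(i)}$ be the product of the likelihood ratios over the $i$-th retained block. Let $\E_i$ denote expectation given everything up to the start of that block. Under $\mathbf P$, the process $1/L_k$ is a supermartingale, so $\E_i[1/L^{(i)}]\le1$. With $\psi(u):=u-1-\log u\ge0$, this gives
\[
\E_i\,\psi(1/L^{(i)})\le\E_i\log L^{(i)} .
\]
If batch $i$ is interrupted, then $U_i>1-\theta$ or $1/L^{(i)}<1-\theta$. In the second case $\psi(1/L^{(i)})\ge\theta^2/2$. The conditional probability of an interruption is therefore at most $\theta+2\theta^{-2}\,\E_i\log L^{(i)}$. Summing over $i\le R$, the number $J$ of interruptions satisfies
\[
\E J\le\theta\,\E R+2\theta^{-2}\Reg(Q).
\]
An uninterrupted batch advances $b$ steps or ends the run, so $R\le r_0+J$. Hence $(1-\theta)\E J\le\theta r_0+2\theta^{-2}\Reg(Q)$, and the claim follows from $\theta\le1/2$.\qed

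\subsection{Proof of Proposition \ref{prop:regret}}

The observations $V_{\le k}$ are functions of $(\Theta_1,\omega,Y_{<k})$. By data processing and the chain rule,
\[
\Reg(Q)=\sum_kI(Y_k;V_{\le k}\mid\omega,Y_{<k})\le I(\Theta_1;Y\mid\omega)\le\frac1m\,I(\Theta_1,\dots,\Theta_m;Y\mid\omega).
\]
The last inequality holds because the $\Theta_j$ are independent given $\omega$ and enter the experiment symmetrically. Write $\xi=(\xi_{jk})_{j\ge1,k\le n}$. The last mutual information equals
\[
I(\bar f;Y\mid\omega)+I(\xi;Y\mid\omega,f_1,\dots,f_m).
\]
The first term is at most $2n\Lambda$ by Lemma \ref{lem:info}. The second vanishes if $\sigma=0$. Otherwise, conditioning on the independent variable $Z$ can only increase it. After this conditioning, $Y$ is equivalent to the vector of total noise terms in \eqref{eq:ideal}. The second term is thus at most $-\frac n2\log(1-\frac1{4m})\le n\log2\le n\Lambda$.\qed

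\subsection{Proof of Theorem \ref{thm:main}}

Set $\theta=\eta/12$, $m=\lceil6b\Lambda/\theta^3\rceil$ and $\Delta=4C_qm^{1-1/q}\delta$. Consider estimators $\mathcal A$ with batch size $b$, at most $n$ batches, and outputs in $T(\F)$. Their losses
\[
\ell(\mathcal A,f):=\E_f\Big[\frac{\|\hat\tau-Tf\|}\Delta+\frac{(R-r_0)_+}{4\theta r_0}\Big]
\]
are bounded by a common constant $\ell_{\max}$. By Propositions \ref{prop:accuracy}--\ref{prop:regret}, every prior $\mu$ admits an $\mathcal A$ with $\int\ell(\mathcal A,f)\,d\mu(f)\le2$.

Define the smoothed loss $\bar\ell(\mathcal A,f):=\E\,\ell(\mathcal A,(f+Z')/2)$, where $Z'$ is uniform on $\mathcal E$. Uniformly in $\mathcal A$,
\[
|\bar\ell(\mathcal A,f)-\bar\ell(\mathcal A,f')|\le\ell_{\max}\,\mathsf{TV}(f+Z',f'+Z'),
\]
and the right side tends to zero with $f-f'$. Choose a finite set $\F_0\subseteq\F$ such that every $f\in\F$ has some $f'\in\F_0$ for which this bound is at most $1/2$.

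The vectors $(\bar\ell(\mathcal A,f))_{f\in\F_0}$ form a convex set, because estimators can be mixed. This set meets $(-\infty,5/2)^{\F_0}$. Otherwise a separating hyperplane would give a prior on $\F_0$ under which every $\mathcal A$ has average smoothed loss at least $5/2$. That would contradict the first paragraph, applied to the law of $(f+Z')/2$. Hence some $\mathcal A$ satisfies $\bar\ell(\mathcal A,f)\le3$ for all $f\in\F$.

The final estimator draws $Z'$ and runs this $\mathcal A$ on $(f+Z')/2$. To do so, it converts an answer $v$ at $x$ into $(v+Z'(x))/2+(\sqrt3/2)\sigma\xi'$, with a fresh standard normal $\xi'$. If $\mathcal A$ outputs $\hat\tau$, it returns $2\hat\tau-TZ'$. Its risk is at most $6\Delta$, and $\E_f(R-r_0)_+\le12\theta r_0=\eta r_0$. Finally, $m\le Cb\Lambda/\eta^3$ because $\Lambda\ge\log2$.\qed

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

In both proofs we set $r:=8Kr_0$, so that $rb\le16Kn$. An estimator with $\sup_f\E_fR\le Kr_0$ exceeds $r$ batches with probability at most $1/8$. Every auxiliary run below is cut off after $r$ batches and outputs zero if it has not stopped by then.

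\subsection{Proof of Theorem \ref{thm:flow}}

Let $H=\lceil r\log_2(b+1)\rceil+4$, $w=\lceil\log_2(16Hrb)\rceil$ and $m=\lfloor n/(2H+1)\rfloor$. If $b\ge C_K$, then $H\le n$, $2^w\le512Kn^2$, and
\[
\max\{3,\ cb/(K\log b)\}\le m\le b .
\]
Take $\X=\{1,\dots,H\}\times\{0,1\}^w$. For $a\in\{0,1\}^H$, extended by $a_i=0$ for $i\le0$, define
\[
f_a(t,s):=\one\{(a_{t-w+1},\dots,a_t)=s\}.
\]
Let $\F$ be the convex hull of the functions $f_a$. The scalar target is $\sum_s(2s_w-1)f(H,s)$, and the vector target is $f(H,\cdot)\in\ell_q$. We call $t$ the \emph{layer} of the query $(t,s)$.

\paragraph{A sequential estimator.}
Suppose first that $\sigma=0$. A \emph{rollout} generates $H$ bits as follows. At step $t$, let $u$ be its last $w-1$ bits, padded initially with zeros. It queries $(t,u0)$ and $(t,u1)$, and it draws the next bit with probabilities proportional to the answers. For $t\ge2$, every $f\in\F$ satisfies
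\[
f(t,u0)+f(t,u1)=f(t-1,0u)+f(t-1,1u).
\]
By induction, the last $w$ bits at step $t$ have law $f(t,\cdot)$.

Perform $m$ independent rollouts. For the scalar target, average their final bits, coded as $\pm1$. The expected error is at most $m^{-1/2}$.

For the vector target, query $f(H,s)$ at each terminal string $s$ that was reached, and estimate the other coordinates by zero. Put $\gamma=2\log(m)/m$. The probability of missing some coordinate of size at least $\gamma$ is at most $\gamma^{-1}e^{-\gamma m}\le1/m$. If none is missed, the error is at most $\gamma^{1-1/q}$, and it is always at most one. Both estimators use at most $m(2H+1)\le n$ queries.

If $\sigma>0$, let $y_0,y_1$ be the two exact values at a step, and let $\hat y_0,\hat y_1$ be the positive parts of the noisy answers. Choose the bit $1$ with probability $\hat p=\hat y_1/(\hat y_0+\hat y_1)$, or $1/2$ if the denominator vanishes. Then
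\[
\E|(y_0+y_1)\hat p-y_1|\le\E|y_0+y_1-\hat y_0-\hat y_1|+\E|\hat y_1-y_1|\le3\sigma .
\]
The exact rollout visits $u$ with probability $y_0+y_1$. Summing over $u$ and over all steps, we can couple the noisy and exact rollouts to agree except with probability $3\sigma2^wn\le3/n$. The noise in the terminal queries adds at most $m\sigma$ to the expected error. These terms change only the constants, which proves both bounds on $\M_n^{\rm seq}$.

\paragraph{Batched estimators.}
Fix the seed and all noise variables, and let the input be $f_a$ with $a$ uniform. A query is a \emph{hit} if $f_a$ equals one there. Let $t_i$ be the largest layer of a hit in the first $i$ batches, or zero if there is none. A \emph{jump} is a hit in batch $i$ whose layer exceeds $t_{i-1}+w$.

For $0\le t<H$, the \emph{$t$-truncated run} replaces $f_a$ by zero on all layers above $t$. Its queries depend only on $a_{\le t}$. Each of its queries on a layer above $t+w$ is thus a hit for $f_a$ with probability $2^{-w}$. If $t_{i-1}=t$, then the true run and the $t$-truncated run ask the same queries in batch $i$. A union bound over $t$ and over the queries shows that a jump occurs in the first $r$ batches with probability at most $Hrb\,2^{-w}\le1/16$.

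Suppose that there is no jump and that $t_r=H$. For each batch, record the position of a deepest hit if $t_i>t_{i-1}$, and record zero otherwise. These $r$ numbers determine $a$. Indeed, the earlier answers determine batch $i$. The recorded query then reveals $t_i$ and all bits from $t_{i-1}+1$ to $t_i$, since $t_i\le t_{i-1}+w$. Together with the earlier bits, these determine every answer in the batch. The event in question therefore has probability at most $(b+1)^r2^{-H}\le1/16$.

Now average over the seed and the noise. With probability at least $3/4$ we have $R\le r$ and $t_r<H$. The output then equals that of the $(H-1)$-truncated run, which does not depend on $a_H$. Flipping $a_H$ changes the scalar target by $2$ and the vector target by at least $1$ in norm. The truncated run thus errs by at least $1$, respectively $1/2$, with probability at least $1/2$. The true run does so with probability at least $1/4$.\qed

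\subsection{Proof of Theorem \ref{thm:precision}}

In this construction, one exact answer lets a sequential estimator extend many paths at once. We take $n$ sufficiently large in terms of $K$ and set
\begin{gather*}
\lambda=\lceil\log_2n\rceil,\qquad s=600K,\qquad S=2^{s\lambda},\qquad D=\lfloor n/4\rfloor,\qquad \ell_0=2s+10,\\
m=\lfloor n/(20\ell_0\lambda)\rfloor,\qquad\Gamma=4mS,\qquad M=512Kn .
\end{gather*}
Then $n^s\le S\le n^{s+1}$ and $\Gamma\le n^{s+2}$. Let $\A=\{0,\dots,S-1\}^D$ be the set of \emph{words}. Through binary expansion, we also regard $\A$ as a vector space over $\mathbb F_2$.

\paragraph{The class.}
An instance is a pair $(p,u)$, where $p$ is a probability vector on $\A$ and $|u_a|\le p_a$ for all $a$. The target is $\sum_au_a$. The pool contains two kinds of queries.

An \emph{unsigned query} returns $\sum_a\varphi(a)p_a$ for a function of the form
\begin{equation}\label{eq:packed}
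\varphi(a)=\sum_{j=1}^k\Gamma^{-j}\,\one\{h(a)=c_j\}\,\psi_j(a).
\end{equation}
Here $k\le m$, the map $h:\A\to\mathbb F_2^n$ is linear, and $c_1,\dots,c_k$ are distinct. Each \emph{readout} $\psi_j$ is one of the following:
\begin{enumerate}[label=(\alph*)]
\item the constant $1$;
\item a linear map $\A\to\mathbb F_2^\lambda$, with its value read as an integer;
\item the function $a_{t+1}\one\{a_{\le t}=z\}$, for a string $z$ of length $t<D$ called its \emph{key}.
\end{enumerate}
A \emph{signed query} returns $\sum_{a\in A}u_a$. The set $A$ is a singleton or a color class of one of $n^3$ fixed colorings $g_i:\A\to\{1,\dots,M\}$.

Call an intersection of at most $16Kn$ level sets of functions \eqref{eq:packed} a \emph{cell}. Each such function is described by polynomially many bits, so there are at most $\exp(n^{C})$ cells. We choose the colorings to have two properties:
\begin{enumerate}[label=(G\arabic*)]
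\item any two distinct words share a color in at most a fraction $2/M$ of the colorings;
\item every color class contains at most a fraction $2/M$ of every cell of size at least $S^{n/16}$.
\end{enumerate}
Independent uniform colorings have both properties with positive probability. Indeed, by the Chernoff bound the failure probability is at most
\[
S^{2D}\exp\big(-n^3/(3M)\big)+n^3M\exp\big(n^C-S^{n/16}/(3M)\big)<1 .
\]
Let $\F$ be the set of answer vectors of all instances. It is a polytope of dimension at most $2S^D$, so $\Lambda\le C_Kn\log n$. The target is the sum of the singleton coordinates and is therefore linear.

\paragraph{Isolating the heavy words.}
The sequential estimator draws independent uniform linear maps $h_1,h_2,\dots:\A\to\mathbb F_2^\lambda$. An \emph{$\ell$-bucket} is a fiber of $(h_1,\dots,h_\ell)$. The sum of $p_ap_{a'}$ over ordered pairs $a\ne a'$ in a common $\ell$-bucket has mean at most $n^{-\ell}$. With probability at least $1-1/n$, it is at most $n^{-\ell/2}$ for all $\ell\ge\ell_0$. We work on this event.

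If a bucket has mass $\alpha$ and its heaviest word has mass $\alpha-\varepsilon$, then it contributes at least $\alpha\varepsilon$ to this sum. Hence, for $\ell\ge\ell_0$, in every $\ell$-bucket of mass at least $1/(2m)$ one word carries all but $n^{1-\ell/2}$ of the mass.

The estimator first finds all $\ell_0$-buckets of mass at least $1/m$. It reveals the hash one bit at a time and keeps the at most $m$ prefixes with that much mass. This takes at most $2m\ell_0\lambda$ queries with readout (a). Call the heaviest words of these buckets the \emph{leaders}. There are at most $m$ leaders, each has mass at least $1/(2m)$, and every word of mass at least $1/m$ is a leader.

\paragraph{Reading many leaders with one query.}
Suppose that the $\ell$-buckets of leaders $a^1,\dots,a^k$ and the masses $\alpha_j$ of these buckets are known, where $\ell\ge\ell_0k$. The query \eqref{eq:packed} on these buckets returns $\sum_j\Gamma^{-j}\alpha_j\psi_j(a^j)$ up to an error of at most $n^{1-\ell/2}\le n^{1-(s+5)k}$. Two strings of readout values that first differ at position $j$ give sums that differ by at least
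\[
\Gamma^{-j}\Big(\frac1{2m}-\frac S\Gamma\Big)\ge\frac{\Gamma^{-k}}{4m}\ge2n^{-1-(s+2)k}.
\]
This exceeds twice the error. One answer therefore determines all the values $\psi_j(a^j)$.

For $k=1,2,4,\dots$ with $k<m$, we pass from the $\ell_0k$-buckets of the leaders to their $2\ell_0k$-buckets. We query the bucket masses and then read the next $\ell_0k$ hash values with readout (b), in groups of at most $k$ leaders. Each doubling costs at most $m+\ell_0k\lceil m/k\rceil\le3\ell_0m$ queries. There are at most $\lambda$ doublings, and the hashes used have at most $2\ell_0m\lambda\le n$ bits.

After one more query of each bucket mass, all leaders fit in one group. Then $D$ queries with readout (c), each keyed by the prefixes found so far, reveal all the leaders. Finally, we query $u_a$ at each leader. The total so far is at most $7\ell_0m\lambda+D\le3n/4$ queries. Off the good event, the estimator follows the same schedule and decodes arbitrarily.

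\paragraph{Correcting for the remaining words.}
Let $\hat u$ equal $u$ on the leaders and zero elsewhere. On the good event, $\|u-\hat u\|_2^2\le1/m$. We use $\hat u$ as the outcome model in an augmented inverse propensity weighted estimator \cite{RRZ}. Draw a coloring and a color uniformly, query the resulting class $A$, and form
\[
\sum_a\hat u_a+M\sum_{a\in A}(u_a-\hat u_a).
\]
As in \cite[Theorem 3.1]{LM}, the score is conditionally unbiased because the model uses only earlier data, and its variance is at most the weighted squared residual. By (G1), that quantity is
\[
M^2\,\E\Big(\sum_{a\in A}(u_a-\hat u_a)\Big)^2\le M\Big(\|u-\hat u\|_2^2+\frac2M\|u-\hat u\|_1^2\Big)\le\frac Mm+2 .
\]
Average $\lfloor n/4\rfloor$ independent scores and clip the result to $[-1,1]$. The risk is at most $C\sqrt{K/m}+2/n\le C_K\sqrt{\log(n)/n}$.

\paragraph{Batched estimators.}
Let $p$ be the point mass at a uniform word $a$, and let $u=\epsilon p$ for an independent uniform sign $\epsilon$. Fix the seed. The \emph{blind run} replaces all answers to signed queries by zero. Its transcript depends only on $a$, and it partitions $\A$ into cells.

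We count the transcripts. In each batch, specify the longest key that is a prefix of $a$, if there is one, and the symbol of $a$ that follows it. There are at most $(bm+1)S\le nS$ choices, and they determine all readouts of type (c) in the batch. For each unsigned query, also specify which $c_j$ equals $h(a)$, if any, and the value of the corresponding readout if it has type (b). This gives at most $(m+1)2^\lambda\le n^2$ choices per query. Since $rb\le16Kn$ and $r\le n/16$, the number of transcripts is at most
\[
n^{32Kn}(nS)^{n/16}\le S^{n/8}.
\]
The probability that $a$ lies in a cell of the partition with fewer than $S^{n/16}$ words is therefore at most $S^{3n/16-D}\le1/16$.

On each remaining cell, the signed queries of the blind run are fixed. By (G2), they cover at most a fraction $16Kn\cdot2/M=1/16$ of the cell. Averaging over the seed, with probability at least $3/4$ the true run stops within $r$ batches and coincides with the blind run. The blind output is independent of the target $\epsilon$, so it errs by at least one with probability at least $1/2$. The true run does so with probability at least $1/4$.\qed

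\end{document}
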